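# The Probability of Capture in an Energy-Limited Pursuit-Evasion Game with Exposing Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the probability of capture in a linear stochastic pursuit-evasion game in which every observation reveals the state to both players. The players have hard energy budgets $E_p$ and $E_e$, and their controls enter through the same channel as the noise. Under continuous observation, the value is exactly $\Phi(\Phi^{-1}(p_0)+\sqrt{E_p}-\sqrt{E_e})$ for every capture event of uncontrolled probability $p_0\in(0,1)$. This includes capture within a given time.

Our main result concerns a pursuer with $N$ observations who must bring the terminal miss distance below $r$. We assume that the $d$ position coordinates have a uniform relative degree, and that $E_p=dNP$ and $E_e=dNJ$ with fixed $P>J>0$. As $N\to\infty$, the upper and lower values over all adaptive and randomized strategies are
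$$\Phi\!\left(\frac{N\log\kappa-2\log(1/r)}{\sqrt{2(1-\lambda^2)N/d}}\right)+o(1),$$
where $\kappa$ and $\lambda$ are explicit functions of $P$ and $J$ alone. In this limit the evader gains nothing by observing. The game has a phase transition at $\sqrt{PJ}=1+J$: below it the evader simply flees, and above it he must also make random feints. We deduce the critical price of observation above which the weaker evader escapes.

## I. Introduction

The first question in a pursuit-evasion (PE) game is whether the evader is caught. Isaacs [1] posed it for deterministic motion, and Ho, Bryson and Baron [2] studied it for linear systems with limited control energy. With noise, it becomes a question about the probability of capture.

That probability depends on what the players can see. Maity and Baras [3] considered linear-quadratic games in which observations have a price. Huang and Zhu [4] added the feature that an observer gives away his own state, and named the result the Pursuit-Evasion Exposure-Concealment (PEEC) game. For an expected quadratic cost, they concluded that the less maneuverable player should not observe. Their simulations suggest that this player escapes when observing him is expensive enough. They left the probability of capture within a given time as an open problem.

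An expected quadratic cost does not settle this problem. A player who cares about a probability may accept a worse mean in exchange for a better variance. With hard budgets, the pursuer may also try to make the evader run out of energy early. Finally, the evader must commit to a maneuver without knowing when the next observation will come.

Later linear-quadratic work on intermittent sensing [5]–[7] keeps a quadratic payoff, and exposure has also been studied with learning methods [10]. For noiseless simple motion with bounded speeds, Aleem, Nowzari and Pappas [8] and Maity [9] showed that $O(\log(1/r))$ observations suffice for capture at radius $r$. Patil et al. [11] treat a payoff containing a probability of failure, under continuous observation. We know of no earlier determination of the minimax probability of capture when the motion is noisy and the players choose the observation times.

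We borrow several ideas. The pursuer's guarantee starts from a completion of squares, as in [4], with the restriction on sampling intervals known from [6], [12]. His strategy is a relative of the Schalkwijk–Kailath scheme [13], whose link with control is explained in [14]. Our exponent $\frac12\log\kappa$ is the rate associated with a Gaussian channel under correlated jamming [17], [18]. As $J\downarrow0$, our variance reduces to the dispersion of the Gaussian channel [15], which feedback does not change [16]. The martingale transformation in Lemma 1 comes from work on Gaussian isoperimetry [19], [20], and formulas of the form $\Phi(\Phi^{-1}(p)+\text{const})$ are familiar in one-player goal problems [21]. These results do not cover a game in which the times of the channel uses are themselves strategic. Our main new tool is an evasion strategy that remains optimal, to second order, against every such choice of times.

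Our contributions are the following. All of them assume hard energy budgets and a common channel for controls and noise.

1. For continuous observation, we give the exact value and a saddle point for an arbitrary capture event (Theorem 1).
2. For $N$ observations and terminal capture, we give the limit law of the value (Theorem 2). This result assumes a uniform relative degree, budgets proportional to $N$, and a stronger pursuer.
3. Under the same assumptions, we construct asymptotically optimal strategies (Propositions 1 and 2), show when the evader must randomize, and find the critical price of observation (Corollaries 2 and 3).

### A. Notation

A prime denotes transposition, $|\cdot|$ the Euclidean norm, and $\|\cdot\|$ the $L^2[0,T]$ norm or the operator norm. The standard normal distribution function is $\Phi$. We write $\mathsf L=\log N$. Constants $C$, and the terms $O(\cdot)$ and $o(\cdot)$, do not depend on the opponent's strategy. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$, uniformly over that strategy.

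## II. Formulation

The state $x(t)\in\mathbb R^n$ obeys
$$dx=Ax\,dt+B\,dX,\qquad dX=(u_p-u_e)\,dt+dw,\qquad x(0)=x_0, \tag{1}$$
on $[0,T]$. Here $w$ is a standard Wiener process, $B$ has full column rank, and $x_0$ is known to both players. On every history, the controls must satisfy
$$\|u_p\|^2\le E_p,\qquad \|u_e\|^2\le E_e .$$

The pursuer may observe at most $N_p$ times and the evader at most $N_e$ times. An observation by either player reveals the current state to both. Neither player sees the other's control.

Let $0=t_0<t_1<\cdots$ be the observation times. At $t_k$, each player chooses a control on $[t_k,T]$ and a planned time in $(t_k,T]$ for his next observation, where $T$ means no observation. These choices are measurable functions of the past observations and a private random seed. The earlier planned time becomes $t_{k+1}$. We call $[t_k,t_{k+1}]$ *stage $k$*.

A *capture event* $\mathcal C$ is a Borel set of state paths. The pursuer maximizes its probability and the evader minimizes it. The lower and upper values are
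$$\underline V=\sup_{\text{pursuer}}\ \inf_{\text{evader}}\ \mathbb P(\mathcal C)\ \le\ \overline V=\inf_{\text{evader}}\ \sup_{\text{pursuer}}\ \mathbb P(\mathcal C).$$
We write $\mathbb P_0$ for the law of play when both controls vanish.

Under *continuous observation*, a control may be any progressively measurable function of the state path and the player's seed that respects the budget. The law of play is then the Girsanov transform of $\mathbb P_0$ with drift $u_p-u_e$. Note that $x$ and $X$ generate the same filtration.

**Remark 1.** The exposure rule is that of [4]. We have replaced the quadratic payoff by a probability and the control penalties by budgets. In the notation of [4], the dynamics reduce to (1) when $B_pR_p^{-1}B_p'$ and $B_eR_e^{-1}B_e'$ are positive multiples of the noise covariance. The multiples are absorbed into the budgets, so $E_p>E_e$ expresses greater maneuverability. The double integrator of [4] has this form if the noise acts only on the acceleration.

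## III. Characterization of the Value and the Nash Strategies

We first treat continuous observation, where the main geometric idea is easiest to see. We then state the law for $N$ observations and give a strategy for each player.

### A. Continuous Observation

Every event is a half-space, provided that its normal vector may be chosen causally.

**Lemma 1.** *Let $p_0=\mathbb P_0(\mathcal C)\in(0,1)$. There is a predictable process $\mathbf n$ such that, $\mathbb P_0$-almost surely, $\|\mathbf n\|=1$ and*
$$\mathcal C=\Big\{\Phi^{-1}(p_0)+\int_0^T\mathbf n\cdot dX>0\Big\}. \tag{2}$$

**Theorem 1.** *Let $p_0\in(0,1)$. Under continuous observation, $u_p=\sqrt{E_p}\,\mathbf n$ and $u_e=\sqrt{E_e}\,\mathbf n$ form a saddle point, with value*
$$V=\Phi\big(\Phi^{-1}(p_0)+\sqrt{E_p}-\sqrt{E_e}\big). \tag{3}$$
*For fixed $\mathcal C$, $E_p$ and $E_e$, both $\underline V$ and $\overline V$ tend to $V$ as $\min(N_p,N_e)\to\infty$.*

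*Proof.* See Appendix A for both statements. ∎

### B. A Limited Number of Observations

Let $Hx\in\mathbb R^d$ be the relative position of the players, and let
$$\mathcal C=\{|Hx(T)|\le r\}. \tag{4}$$

**Assumption 1** (uniform relative degree). For some integer $\nu\ge0$, we have $HA^jB=0$ for $j<\nu$, and $HA^\nu B$ has rank $d$.

Simple motion has $\nu=0$, and fully actuated linear mechanical systems have $\nu=1$. For $P>J>0$, define the following constants.

| Regime | $\kappa$ | $\lambda$ | $\gamma$ | $\alpha$ |
|---|---|---|---|---|
| Flight: $\sqrt{PJ}\le1+J$ | $1+(\sqrt P-\sqrt J)^2$ | $1/\kappa$ | $\sqrt{P/J}$ | $0$ |
| Feint: $\sqrt{PJ}>1+J$ | $P/(1+J)$ | $J/(1+J)$ | $\kappa$ | $J-(1+J)/\kappa$ |

**Theorem 2.** *Let Assumption 1 hold, let $\mathcal C$ be given by (4), and fix $P>J>0$. Take $N_p=N$, $E_p=dNP$ and $E_e=dNJ$. As $N\to\infty$, both $\underline V$ and $\overline V$ equal*
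$$\Phi\!\left(\frac{N\log\kappa-2\log(1/r)}{\sqrt{2(1-\lambda^2)N/d}}\right)+o(1), \tag{5}$$
*uniformly in $r>0$ and in $N_e\in\{0,1,2,\dots\}$.*

*Proof.* Parametrize the radius by
$$2\log(1/r)=N\log\kappa-\delta\sqrt N, \tag{6}$$
and put $V(\delta)=\Phi\big(\delta\sqrt{d/(2(1-\lambda^2))}\big)$. By Propositions 1 and 2 below, $\inf_{N_e}\underline V$ and $\sup_{N_e}\overline V$ tend to $V(\delta)$ for each fixed $\delta$. Both are nondecreasing in $\delta$ and take values in $[0,1]$. Since the limit is a continuous distribution function, the convergence is uniform. ∎

**Remark 2.** To first order, each observation divides the attainable miss distance by $\sqrt\kappa$. The law (5) does not depend on $A$, $B$, $T$, $x_0$ or $\nu$. It also does not depend on $N_e$, so the weaker player loses nothing in the limit by never observing.

Put
$$c=\frac{\gamma}{\gamma-1},\qquad \mu=c\kappa(1+\alpha),\qquad \Sigma^2=4\gamma^2J+2c^2(\kappa-1)^2 .$$
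Substitution in each regime gives $\gamma\ge\kappa>1$, $0\le\alpha<J$, and
$$\begin{gathered}
\alpha(\gamma-\kappa)=0,\qquad P=\gamma J+c(\kappa-1)=\gamma^2(J-\alpha),\\
(\kappa-1)(1+\alpha)=(\gamma-1)^2(J-\alpha),\qquad \Sigma^2=2(1-\lambda^2)\mu^2 .
\end{gathered} \tag{7}$$
In particular, $V(\delta)=\Phi(\sqrt d\,\mu\delta/\Sigma)$.

Both strategies use the zero-effort miss $z$ and its Gramian $W$:
$$z(t)=He^{A(T-t)}x(t),\qquad F(t)=He^{A(T-t)}B,\qquad W(t)=\int_t^TFF'\,ds .$$
Then $dz=F\,dX$ and $z(T)=Hx(T)$. Write $z_k=z(t_k)$, $W_k=W(t_k)$ and $\Lambda_k=z_k'W_k^{-1}z_k$.

For each stage, choose measurably a matrix $U_k$ with
$$U_kW_kU_k'=I,\qquad U_kW_{k+1}U_k'=\operatorname{diag}(1/q_{k,i}),$$
where $q_{k,i}=\infty$ if $t_{k+1}=T$. The rows of $U_kF$ are orthogonal in $L^2[t_k,t_{k+1}]$, with squared norms $1-1/q_{k,i}$. Normalize these rows. Let $a_k,b_k,g_k\in\mathbb R^d$ be their integrals against $-u_p\,dt$, $-u_e\,dt$ and $dw$, respectively. Define
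$$\begin{gathered}
\theta_{k,i}=\sqrt{1-1/q_{k,i}}\;(U_kz_k)_i,\qquad \iota_k=\theta_k-a_k+b_k+g_k,\\
D_k=\operatorname{diag}(q_{k,i}-1),\qquad v_{k,i}=\log q_{k,i}.
\end{gathered}$$

**Lemma 2.** *Under Assumption 1, the following hold.*

1. *We have $q_{k,i}>1$. The players spend at least $|a_k|^2$ and $|b_k|^2$ in stage $k$. The control $-F'W_k^{-1}z_k$ has coordinate vector $\theta_k$ and energy $|\theta_k|^2$.*
2. *If $t_{k+1}<T$, then $\iota_k$ is determined by the observations, and*
$$\Lambda_{k+1}=\Lambda_k-|\theta_k|^2+2\theta_k\cdot\iota_k+\iota_k'D_k\iota_k,\qquad \theta_k\theta_k'\preceq(\Lambda_k-|\theta_k|^2)D_k . \tag{8}$$
3. *We have $C^{-1}I\preceq(T-t)^{-2\nu-1}W(t)\preceq CI$ for $t<T$. If $t_{k+1}<T$, then*
$$\Big|v_{k,i}-(2\nu+1)\log\frac{T-t_k}{T-t_{k+1}}\Big|\le C(t_{k+1}-t_k). \tag{9}$$

*Proof.* See Appendix B. ∎

### C. The Pursuer's Strategy

Define $q$ by $q^N=N^3/r^2$. Let $\gamma_N=\max(\gamma,q)$ in the flight regime and $\gamma_N=q$ in the feint regime, and let $c_N=\gamma_N/(\gamma_N-1)$. Put $\tau_0=0$. Let $\tau_{j+1}$ be the time $t$ at which the largest eigenvalue of $W(t)^{-1}W(\tau_j)$ reaches $q$.

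The pursuer observes at $\tau_1,\dots,\tau_N$. In every stage before $\tau_N$, including those started by the evader, he uses
$$u_p(t)=-c_NF(t)'W_k^{-1}z_k . \tag{10}$$
After $\tau_N$ he uses $-F(t)'W(\tau_N)^{-1}z(\tau_N)$. He sets his control to zero if his budget runs out.

**Proposition 1.** *In the setting of Theorem 2, with $\delta$ fixed in (6), this strategy captures with probability at least $V(\delta)-o(1)$ against every evader strategy, uniformly in $N_e$.*

*Proof.* See Appendix D. ∎

### D. The Evader's Strategy

The evader never observes. He flees along a sampled version of the normal vector in Lemma 1, which fixes in advance the total energy spent on fleeing. In the feint regime he adds a random maneuver.

The basic unit of his strategy is a *run*. It has two parameters: the energy $\rho^2$ allotted to fleeing, and an estimate $G$ of the disturbance that the pursuer will have to correct. Let $\sigma^2=\alpha\kappa/(\kappa-1)$.

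**Algorithm 1** (a run with parameters $\rho,G$). In the first stage of the run, set $\pi_k=1$ and $G_k=G$. Then, in each stage:

1. Put $Y_k=\sqrt{\Lambda_k+G_k}$. Privately draw a fresh standard normal vector $\zeta_k\in\mathbb R^d$, and apply
$$u_e(t)=-F(t)'\Big(\frac{\rho\pi_k}{Y_k}W_k^{-1}z_k+\sigma W_k^{-1/2}\zeta_k\Big). \tag{11}$$
2. At the next observation, compute
$$\omega_k=\frac{\theta_k}{Y_k},\qquad \Xi_k=D_k-\frac{\theta_k\theta_k'}{Y_k^2-|\theta_k|^2},$$
$$\pi_{k+1}=\pi_k\sqrt{1-|\omega_k|^2},\qquad G_{k+1}=\max(G_k-\iota_k'\Xi_k\iota_k,\,0).$$
3. If $\pi_{k+1}\le1/N$, the run is *complete*.

The denominators are almost surely positive, because $G>0$ and $z_k\ne0$ almost surely for $k\ge1$. The control (11) does not require knowledge of $t_{k+1}$.

To choose the parameters, define
$$\psi(v)=\sigma^2(1-e^{-v}),\qquad \phi(v)=(e^v-1)(1+\psi(v)).$$
Let $\bar\psi$ and $\bar\phi$ be their tangent lines at $\bar v=\log\kappa$. Let $t_*$ be the time at which the smallest eigenvalue of $W$ equals $r^2N^4$. Put
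$$v_*=\frac1{dN}\log\frac{\det W(0)}{\det W(t_*)},\qquad \mathsf G=dN\bar\phi(v_*),\qquad \Psi=dN\bar\psi(v_*),\qquad \mathsf E=E_e-\Psi .$$

The evader makes two consecutive runs. The first has
$$\rho_1^2=\mathsf E-N^{3/4},\qquad G^{(1)}=(\gamma-1)^2\rho_1^2 .$$
When it is complete, he computes
$$E^\circ=\mathsf E-\sum\nolimits_1|b_k|^2+\sum\nolimits_1\bar\psi(v_{k,i})-N^{2/5},\qquad G^\circ=\mathsf G-\sum\nolimits_1\bar\phi(v_{k,i})-N^{2/5}.$$
Here $\sum_1$ runs over the stages of the first run, and over $i$ where that index appears. For the second run, $\rho_2^2$ and $G^{(2)}/(\gamma-1)^2$ are the points of $[\frac12N^{3/4},2N^{3/4}]$ nearest to $E^\circ$ and $G^\circ/(\gamma-1)^2$, respectively.

Call stage $k$ *early* if $t_k\le t_*$. Call it *regular* if it is early and $q_{k,i}\le N^4$ for all $i$. The evader sets his control to zero for the rest of the game as soon as one of the following happens:

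- a stage that is not early begins;
- a stage that is not regular ends;
- the second run is complete;
- his budget runs out.

**Proposition 2.** *In the setting of Theorem 2, with $\delta$ fixed in (6), this strategy holds the probability of capture to at most $V(\delta)+o(1)$ against every pursuer strategy.*

*Proof.* See Appendix E. ∎

### E. Consequences

Suppose that the players also close along one further axis at a constant speed $V_c>0$, and draw level at time $T$. In this head-on engagement, Theorem 2 gives the probability of capture at any time up to $T$.

**Corollary 1.** *If $\nu\ge1$, Theorem 2 also holds for*
$$\mathcal C=\{V_c^2(T-t)^2+|Hx(t)|^2\le r^2\ \text{for some }t\le T\}.$$

In the flight regime, $\sigma=0$ and the evader's strategy is deterministic. In the feint regime, no deterministic strategy attains even the right exponent.

**Corollary 2.** *In the setting of Theorem 2 and in the feint regime, $\kappa<1+(\sqrt P-\sqrt J)^2$. Let $r=\tilde\kappa^{-N/2}$, with $\tilde\kappa$ fixed strictly between these two numbers. Then $\overline V\to0$, but every nonrandomized evader strategy has a reply that captures with probability $1-o(1)$.*

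We finally restore the observation prices of [4]. Let each strategy have its own finite bound on the number of observations. Let the payoff be
$$\mathbb E[\mathbf 1_{\mathcal C}-O_pn_p+O_en_e],$$
where $n_p$ and $n_e$ are the numbers of observations made.

**Corollary 3.** *Let Assumption 1 and (4) hold, and put $\ell=2\log(1/r)$. Take $E_p=d\ell e_p$, $E_e=d\ell e_e$, $O_p=\varpi/\ell$ and $O_e\ge0$, where $e_p>e_e>0$ and $\varpi>0$ are fixed. If $\sqrt{e_p}-\sqrt{e_e}>1$, the equation*
$$\beta\log\kappa(e_p/\beta,\,e_e/\beta)=1$$
*has a unique root $\beta^*>0$. Otherwise put $\beta^*=\infty$. As $r\to0$, the upper and lower values of the priced game tend to $\max(1-\varpi\beta^*,0)$.*

*Proof.* See Appendix F for all three corollaries. ∎

**Remark 3.** Capture requires $(\beta^*+o(1))\ell$ observations, and it stops being worthwhile when the price exceeds $1/(\beta^*\ell)$. This is a sharp form, for the present model, of the escape by stealth seen in the simulations of [4].

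## IV. Numerical Examples

The numbers in this section are evaluations of the formulas above.

Consider simple motion in $\mathbb R^3$, with $A=0$ and $B=I$. Let capture mean that $|x(t)|\le r$ for some $t\le T$, where $r<|x_0|$. The hitting probability for Brownian motion is
$$p_0=\frac{2r}{|x_0|}\,\Phi\Big(-\frac{|x_0|-r}{\sqrt T}\Big).$$
For $|x_0|=2$ and $r=T=1$, Theorem 1 gives $V=\Phi(\sqrt{E_p}-\sqrt{E_e}-1)$. The budgets $E_p=9$ and $E_e=1$ raise the probability of capture from $0.159$ to $0.841$.

Next consider the planar double integrator with noise in the acceleration. Here $W(t)=(T-t)^3I/3$, so the pursuer observes at the times to go $Tq^{-j/3}$. The law (10) is sampled proportional navigation with navigation constant $3c_N$. For $J=1$, the limiting parameters are as follows.

| $P$ | Regime | $\kappa$ | $3c$ | Share $\alpha/J$ of the evader's energy used for feints |
|---|---|---|---|---|
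| $9/4$ | flight | $5/4$ | $9$ | $0$ |
| $4$ | boundary | $2$ | $6$ | $0$ |
| $8$ | feint | $4$ | $4$ | $1/2$ |
| $16$ | feint | $8$ | $24/7$ | $3/4$ |

At $P=16$, an evader who does not randomize concedes a factor of at least $10$ in squared miss distance per observation, in place of $8$.

## V. Conclusions

We have determined the probability of capture in an exposure-concealment game with hard energy budgets and a common channel for controls and noise. The answer is exact under continuous observation. With $N$ observations, it is a Gaussian limit law for terminal capture, under a uniform relative degree and budgets proportional to $N$ that favor the pursuer. In that limit the pursuer can fix his schedule in advance, and the evader needs only the information that the pursuer exposes.

Three cases are not covered: controls and noise that enter through different channels, capture at a free time with limited observations and no closing motion, and observations that are only partly exposed.

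## Appendix

### A. Proofs of Lemma 1 and Theorem 1

Under $\mathbb P_0$, the process $X$ is a Wiener process. Hence $p(t)=\mathbb P_0(\mathcal C\mid X(s),s\le t)$ is a continuous martingale and a stochastic integral of $X$. Let $\tau\le T$ be the first time it reaches $\{0,1\}$.

On $[0,\tau)$, put $Y=\Phi^{-1}(p)$. Itô's formula gives $dY=\omega\cdot dX+\frac12Y|\omega|^2dt$ for a predictable $\omega$. Let $\pi(t)=\exp(-\frac12\int_0^t|\omega|^2ds)$. Set $\mathbf n=\pi\omega$ before $\tau$ and $\mathbf n=0$ afterwards. For $t<\tau$,
$$\pi(t)Y(t)=\Phi^{-1}(p_0)+\int_0^t\mathbf n\cdot dX,\qquad \int_0^t|\mathbf n|^2ds=1-\pi(t)^2 .$$
Thus $\pi Y$ has a finite limit $Z$ at $\tau$, while $|Y|\to\infty$. It follows that $\pi\to0$ and $\|\mathbf n\|=1$.

A continuous martingale that starts at zero and has total quadratic variation one has a standard normal terminal value. So $Z\ne0$ almost surely, and $Z$ has the sign of $\lim Y$. This proves Lemma 1.

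Every law of play has a Girsanov density whose second moment is at most $\exp((\sqrt{E_p}+\sqrt{E_e})^2)$. For fixed budgets, therefore,
$$\mathbb P(\mathcal A)\le C\sqrt{\mathbb P_0(\mathcal A)}\quad\text{for every event }\mathcal A. \tag{12}$$
In particular, (2) holds under every law of play. We stop $\mathbf n$ when its energy reaches one, so that the proposed controls respect the budgets on null sets too.

If $u_p=\sqrt{E_p}\,\mathbf n$, the Cauchy–Schwarz inequality gives
$$\int\mathbf n\cdot dX\ge\sqrt{E_p}-\sqrt{E_e}+\int\mathbf n\cdot dw,$$
and the last integral is standard normal. If $u_e=\sqrt{E_e}\,\mathbf n$, the reverse inequality holds. This proves (3).

For the last assertion, divide $[0,T]$ into $2^j$ equal intervals. Consider step processes whose value on each interval is a function of the states at the grid points up to its left endpoint. The corresponding $\sigma$-fields increase to the predictable $\sigma$-field. Hence such processes approximate $\mathbf n$ in $L^2(dt\times\mathbb P_0)$.

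Stop each approximation when its energy reaches one, and redefine it on the last interval so that its energy is exactly one. The resulting $\mathbf n_j$ still satisfy $\|\mathbf n_j-\mathbf n\|\to0$ in probability. Let $\mathcal C_j$ be the event (2) with $\mathbf n_j$ in place of $\mathbf n$. Since $Z\neq0$, we have $\mathbb P_0(\mathcal C\triangle\mathcal C_j)\to0$.

A player with $2^j$ observations can use $\mathbf n_j$, and so guarantees (3) for the event $\mathcal C_j$. By (12), he guarantees it for $\mathcal C$ up to an error that tends to zero. ∎

### B. Proof of Lemma 2

The function $F$ is analytic, and
$$F(T-s)=\frac{s^\nu}{\nu!}\big(HA^\nu B+O(s)\big).$$
No nontrivial combination of its rows vanishes on an interval. Hence $W_k\succ W_{k+1}$ and $q_{k,i}>1$. The energy bounds are Bessel's inequality. The rest of part 1 follows from $F'W_k^{-1}z_k=(U_kF)'U_kz_k$.

Write $\chi=U_kz_k$ and omit the index $k$. Integrating $dz=F\,dX$ gives
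$$(U_kz_{k+1})_i=\chi_i+\sqrt{1-1/q_i}\,(\iota_i-\theta_i)=\chi_i/q_i+\sqrt{1-1/q_i}\;\iota_i .$$
So $\iota$ is determined by the observations. Squaring, multiplying by $q_i$ and summing gives the identity in (8). Moreover,
$$\theta'D^{-1}\theta=\sum_i\chi_i^2/q_i=\Lambda-|\theta|^2,$$
which gives the inequality in (8).

Finally, $\hat W(s)=s^{-2\nu-1}W(T-s)$ is analytic and positive definite on $[0,T]$. Therefore $\hat W(s)\preceq e^{C|s-\tilde s|}\hat W(\tilde s)$ for all $s,\tilde s\in[0,T]$. Part 3 follows. ∎

### C. A Martingale Estimate

Let $\mathbf g_k$ be finitely many standard normal vectors, with $\mathbf g_k$ independent of $\mathcal F_k$ and $\mathcal F_{k+1}$-measurable. Let the vectors $h_k$ and the symmetric matrices $Q_k$ be $\mathcal F_k$-measurable. All these objects may depend on $N$. Put
$$M=\sum_k\big(h_k\cdot\mathbf g_k+\mathbf g_k'Q_k\mathbf g_k-\operatorname{Tr}Q_k\big),\qquad \langle M\rangle=\sum_k\big(|h_k|^2+2\operatorname{Tr}Q_k^2\big).$$

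**Lemma 3.**

1. *Let $\epsilon>0$ be deterministic and $\|Q_k\|\le1/(4\epsilon)$. With probability at least $1-2/N$, the bound $|M|\le\epsilon\langle M\rangle+\mathsf L/\epsilon$ holds for all partial sums simultaneously.*
2. *Let $\|Q_k\|\le N^{1/10}$, let $R\ge0$ be random, and fix $\varsigma>0$. Suppose that $|\langle M\rangle-\varsigma^2N|\le CR+o(N)$ on an event $\mathcal A$, with a deterministic $o(N)$. Then, for each fixed $y$,*
$$\limsup_{N\to\infty}\ \mathbb P\big(\mathcal A\cap\{M-R\ge(y+o(1))\sqrt N\}\big)\le\Phi(-y/\varsigma).$$

*Proof.* After diagonalizing $Q_k$, it suffices to compute with scalars. For complex $s$ with $|sQ|\le1/4$,
$$\log\mathbb E\,e^{s(h\mathbf g+Q\mathbf g^2-Q)}=-sQ-\tfrac12\log(1-2sQ)+\frac{s^2h^2}{2(1-2sQ)} . \tag{13}$$
For $s=\pm\epsilon$, this is at most $\epsilon^2(h^2+2Q^2)$. So $\exp(\pm\epsilon M-\epsilon^2\langle M\rangle)$, taken along partial sums, is a supermartingale. The maximal inequality gives part 1.

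For part 2, apply part 1 with $\epsilon=N^{-1/2}$. It shows that the portion of the event on which $R>N^{3/4}$ has vanishing probability. On the remaining portion, $|\langle M\rangle-\varsigma^2N|\le\epsilon_NN$ for a deterministic $\epsilon_N\to0$.

Stop the sum just before its variance would exceed $(\varsigma^2+\epsilon_N)N$. Add one conditionally Gaussian term to bring the variance to exactly that level, and call the result $\tilde M$. On the remaining portion, $\tilde M-M$ is the added term, whose variance is at most $2\epsilon_NN$.

By (13), the product $\Pi$ of the conditional characteristic functions of the increments of $\tilde M/\sqrt N$, at a fixed argument $u$, tends uniformly to $e^{-u^2\varsigma^2/2}$. Also $\mathbb E[e^{\mathrm iu\tilde M/\sqrt N}/\Pi]=1$. Hence $\tilde M/\sqrt N$ converges in law to a centered normal variable of variance $\varsigma^2$. Since $R\ge0$, the claim follows. ∎

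### D. Proof of Proposition 1

We analyze the strategy without its budget cutoff, and let $\mathcal E$ be the energy it uses. The cutoff has no effect when $\mathcal E\le E_p$.

Let $\mathcal F_k$ be generated by both seeds and by $w$ up to $t_k$. Then $t_{k+1}$, $a_k$ and $b_k$ are $\mathcal F_k$-measurable, and $g_k$ is standard normal and independent of $\mathcal F_k$. Define $K$ by $t_K=\tau_N$. Sums in this proof run over $k<K$.

**The miss distance.** Summing (9) over the intervals $[\tau_j,\tau_{j+1}]$ gives $\|W(\tau_N)\|\le Cq^{-N}=Cr^2N^{-3}$. The final control cancels $z(\tau_N)$ and uses energy $\Lambda_K$. Therefore
$$|z(T)|\le\|W(\tau_N)\|^{1/2}\big(\sqrt{E_e}+|\mathbf g|\big)$$
for a standard normal vector $\mathbf g$. So $|z(T)|\le r$ w.h.p., and it remains to bound $\mathbb P(\mathcal E>E_p)$.

**Completion of squares.** Each stage lies within some $[\tau_j,\tau_{j+1}]$, so $q_{k,i}\le q\le\gamma_N$. Put
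$$\Gamma_k=(\gamma_N-1)I-D_k\succeq0,\qquad f_k=b_k-\frac{\theta_k}{\gamma_N-1}.$$
Since $a_k=c_N\theta_k$, we have $\iota_k=f_k+g_k$ and
$$|a_k|^2-\gamma_N|b_k|^2=c_N|\theta_k|^2-2c_N\theta_k\cdot f_k-\gamma_N|f_k|^2 .$$
Combining this with (8) gives
$$|a_k|^2+c_N(\Lambda_{k+1}-\Lambda_k)=\gamma_N|b_k|^2+2\gamma_Nb_k\cdot g_k+c_Ng_k'D_kg_k-c_N\big(f_k'\Gamma_kf_k+2f_k'\Gamma_kg_k\big).$$
By Lemma 3(1) with a small constant $\epsilon$, the sum of the last brackets is at least $-C\mathsf L$ w.h.p. Since $c_N>1$, summation yields, w.h.p.,
$$\mathcal E\le dN\big[\gamma_NJ+c_N(q-1)\big]+M-R+C\mathsf L, \tag{14}$$
where
$$\begin{gathered}
M=\sum\big[2\gamma_Nb_k\cdot g_k+c_N(g_k'D_kg_k-\operatorname{Tr}D_k)\big],\\
R=\gamma_N\Big(E_e-\sum|b_k|^2\Big)+c_NR_1,\qquad R_1=dN(q-1)-\sum\operatorname{Tr}D_k .
\end{gathered}$$

**The variance.** We show that the evader can change $\langle M\rangle$ only by conceding a comparable amount $R$. Determinants telescope, so $\sum v_{k,i}\le dN\log q$. For $0\le v\le\log q$, strong convexity of the exponential gives
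$$(q-1)\frac{v}{\log q}-(e^v-1)\ \ge\ \tfrac12v(\log q-v)\ \ge\ \frac{(e^v-1)(q-e^v)}{2q^2}.$$
Hence $R_1\ge0$, and
$$0\le dN(q-1)^2-\sum\operatorname{Tr}D_k^2=(q-1)R_1+\sum(q_{k,i}-1)(q-q_{k,i})\le CR_1 .$$
Now $\langle M\rangle=4\gamma_N^2\sum|b_k|^2+2c_N^2\sum\operatorname{Tr}D_k^2$. It follows that $R\ge0$ and $|\langle M\rangle-dN\Sigma^2|\le CR+o(N)$.

**The mean.** By (6), $\log q=\log\kappa-\delta/\sqrt N+3\mathsf L/N$. We claim that
$$\gamma_NJ+c_N(q-1)=P-\mu\delta/\sqrt N+o(N^{-1/2}).$$
In the feint regime, the left side is $q(1+J)$ and $\mu=P$. In the flight regime, $\gamma_N-\gamma=O(N^{-1/2})$. There the derivative with respect to $\gamma_N$ at $(\gamma,\kappa)$ is $J-(\kappa-1)/(\gamma-1)^2=0$, and the derivative with respect to $\log q$ is $c\kappa=\mu$. This proves the claim.

By (14), up to an event of vanishing probability, $\mathcal E>E_p$ requires $M-R\ge(d\mu\delta+o(1))\sqrt N$. Lemma 3(2) bounds the probability of this by $1-V(\delta)+o(1)$. ∎

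### E. Proof of Proposition 2

We analyze the evader's strategy without its budget cutoff. Step 3 shows that w.h.p. the cutoff is never reached.

Let $\mathcal F_k$ be generated by the pursuer's seed, by $w$ up to $t_k$, and by $\zeta_0,\dots,\zeta_{k-1}$. Then $t_{k+1}$ and $a_k$ are $\mathcal F_k$-measurable. During a run, put $\mathbf n_k=\pi_k\omega_k$. The matrix $U_kW_k^{1/2}$ is orthogonal, so (11) has energy $|b_k|^2$ and coordinates
$$b_k=\rho\,\mathbf n_k+\eta_k .$$
Given $\mathcal F_k$, the $\eta_{k,i}$ are independent centered normal variables with variances $\psi(v_{k,i})$, independent of $g_k$. Put $\xi_k=g_k+\eta_k$. There are at most $N+1$ stages, so w.h.p. $|g_k|^2+|\eta_k|^2\le C\mathsf L$ in all of them.

Let $K\le N$ be the index of the first stage that is not regular. The sums $\sum_1$ and $\sum_2$ run over the stages $k<K$ of the first and second runs. Membership of stage $k$ in either sum is $\mathcal F_k$-measurable. We omit the arguments $v_{k,i}$ and the indices when they are clear.

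**Step 1: Bounds that hold for every schedule.** The function $\psi$ is concave and nondecreasing. The function $\phi$ is increasing, with second derivative at least one. Both vanish at zero, so $\bar\phi(0)<0\le\bar\psi(0)$.

Telescoping determinants gives $\sum_{k<K}v_{k,i}\le dNv_*+4d\mathsf L$. If stage $K$ is not early, this sum is also at least $dNv_*$. Since $K\le N$,
$$\sum_{k<K}\bar\psi\le\Psi+C\mathsf L,\qquad\text{and}\qquad \sum_{k<K}\bar\phi\ge\mathsf G\ \text{ if stage $K$ is not early}. \tag{15}$$

By Lemma 2(3), $v_*=\bar v-\delta/\sqrt N+O(\mathsf L/N)$. The slopes of $\bar\psi$ and $\bar\phi$ are $\alpha/(\kappa-1)$ and $\kappa(1+\alpha)+\alpha$. Using (7), we obtain
$$\begin{gathered}
\gamma\mathsf E+c\,\mathsf G=E_p-d\mu\delta\sqrt N+O(\mathsf L),\\
\gamma^2\mathsf E=E_p+O(\sqrt N),\qquad \mathsf G-G^{(1)}=(\gamma-1)^2N^{3/4}+O(\sqrt N).
\end{gathered} \tag{16}$$

Let $\hat D_k$ be the diagonal matrix with entries $\hat D_{k,i}=\min(q_{k,i}-1,\mathsf L^2)$. Put $\hat\phi=\hat D_{k,i}(1+\psi)$, which is the conditional mean of $\hat D_{k,i}\xi_{k,i}^2$. In a regular stage, for large $N$,
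$$\hat\phi-\bar\phi\ge(v_{k,i}-\bar v)^2/32 . \tag{17}$$
If the cap $\mathsf L^2$ is inactive, this follows from strong convexity. Otherwise it follows from $\hat\phi\ge\mathsf L^2$, $\bar\phi\le C\mathsf L$ and $v_{k,i}\le4\mathsf L$.

**Step 2: Two properties of a run.** Put $\bar Y_k=(Y_k^2-|\theta_k|^2)^{1/2}$. By (8), $\Xi_k\succeq0$ and
$$Y_{k+1}^2\ge\Lambda_{k+1}+G_k-\iota_k'\Xi_k\iota_k=\big(\bar Y_k+\theta_k\cdot\iota_k/\bar Y_k\big)^2 .$$
Take square roots and multiply by $\pi_{k+1}=\pi_k\bar Y_k/Y_k$. This gives the pathwise inequality
$$\pi_{k+1}Y_{k+1}\ge\pi_kY_k+\mathbf n_k\cdot(-a_k+\rho\,\mathbf n_k+\xi_k).$$
Also $|\mathbf n_k|^2=\pi_k^2-\pi_{k+1}^2$, so $\sum|\mathbf n_k|^2\le1$ over any run.

Suppose that a run is completed before stage $K$, with $\Lambda\le CN$ at its end. Put $S=\rho+\sqrt G=O(\sqrt N)$. Summing the pathwise inequality gives
$$\Big(\sum|a_k|^2\Big)^{1/2}\ge\sum\mathbf n_k\cdot a_k\ge S+\sum\mathbf n_k\cdot\xi_k-CN^{-1/2}.$$
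Since $y^2\ge2Sy-S^2$ for all $y$, such a run costs the pursuer
$$\sum|a_k|^2\ge S^2+2S\sum\mathbf n_k\cdot\xi_k-C . \tag{18}$$

The second property limits the length of a run. W.h.p., whether or not the run is completed, its stages $k<K$ satisfy
$$\sum\xi_k'\hat D_k\xi_k\le G+C\mathsf L^4 . \tag{19}$$
To prove this, note that $\prod(1-|\omega_k|^2)>N^{-2}$ when the last stage is omitted. In particular, $\sum|\omega_k|^2\le2\mathsf L+1$. We divide the stages into three groups.

*Stages with $G_k=0$.* Here $1-|\omega_k|^2\le\exp(-\min_iv_{k,i})$, so the sum of $\min_iv_{k,i}$ is at most $6\mathsf L$. By (9), the sum of all their $v_{k,i}$ is $O(\mathsf L)$. Since $\hat D_{k,i}\le C\mathsf L^2v_{k,i}$, these stages contribute $O(\mathsf L^4)$ to (19).

*The stage with $G_k>0=G_{k+1}$.* There is at most one, and it contributes $O(\mathsf L^3)$.

*Stages with $G_{k+1}>0$.* These form an initial segment of the run, on which $\sum\iota_k'\Xi_k\iota_k\le G$. Let $\hat\Xi_k$ be $\Xi_k$ with its eigenvalues capped at $\mathsf L^2$. Write $\iota_k=f_k+\xi_k$, where $f_k$ is $\mathcal F_k$-measurable. Then
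$$G\ge\sum\xi_k'\hat\Xi_k\xi_k+\sum\big(f_k'\hat\Xi_kf_k+2f_k'\hat\Xi_k\xi_k\big).$$
The last sum is at least $-C\mathsf L^3$ w.h.p., by Lemma 3(1) for partial sums with $\epsilon=1/(C\mathsf L^2)$.

Capping eigenvalues is the Frobenius projection onto the convex set $\{\Xi:\Xi\preceq\mathsf L^2I\}$, so it does not increase Frobenius distances. Hence
$$\|\hat\Xi_k-\hat D_k\|\le\min\Big(\frac{|\omega_k|^2}{1-|\omega_k|^2},\ \mathsf L^2\Big)\le2\mathsf L^2|\omega_k|^2 .$$
Replacing $\hat\Xi_k$ by $\hat D_k$ therefore changes the first sum by $O(\mathsf L^4)$. This proves (19).

**Step 3: The evader stays within his budget.** Define
$$M^G=\sum\nolimits_1(\hat D\xi^2-\hat\phi),\qquad R^G=\sum\nolimits_1(\hat\phi-\bar\phi)\ge0,$$
$$M^E=-2\rho_1\sum\nolimits_1\mathbf n\cdot\eta-\sum\nolimits_1(\eta^2-\psi).$$
We use Lemma 3(1) with $\epsilon=1$ and with $\epsilon=N^{-1/2}$. W.h.p., the sums of $\mathbf n\cdot\xi$ and of $\mathbf n\cdot\eta$ over either run are $O(\mathsf L)$, and $M^G$ and $M^E$ are $O(\sqrt N\,\mathsf L^4)$.

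If the evader is active in stage $K$, he spends at most $O(\rho\sqrt{\mathsf L}+\mathsf L)$ there beyond $\rho^2|\mathbf n_K|^2$. By (15), the first run thus uses at most
$$\rho_1^2+\Psi+O(\sqrt N\,\mathsf L^4)<E_e .$$

Suppose that the second run starts. Expanding $|b_k|^2$ and using (19), we get
$$E^\circ\ge N^{3/4}+M^E-N^{2/5},\qquad G^\circ\ge\mathsf G-G^{(1)}+M^G+R^G-2N^{2/5}. \tag{20}$$
With (16), this shows that neither parameter is rounded up. That is, $\rho_2^2\le E^\circ$ and $G^{(2)}\le G^\circ$.

The martingales $\sum_2(\hat D\xi^2-\hat\phi)$ and $\sum_2(\eta^2-\psi)$ have variance at most $C\mathsf L^2\sum_2\hat\phi$. Apply Lemma 3(1) with $\epsilon=N^{-3/8}$, together with (19). W.h.p.,
$$\sum\nolimits_2\hat\phi\le G^{(2)}+CN^{3/8}\mathsf L^2,\qquad \Big|\sum\nolimits_2(\eta^2-\psi)\Big|\le CN^{3/8}\mathsf L^2 . \tag{21}$$
By (15), the second run uses at most
$$\rho_2^2+\sum\nolimits_2\psi+o(N^{2/5})\ \le\ E^\circ+\Psi-\sum\nolimits_1\bar\psi+o(N^{2/5})\ <\ E_e-\sum\nolimits_1|b_k|^2 .$$
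So w.h.p. the cutoff is never reached.

**Step 4: Capture forces every early stage to be regular.** The vectors $W_k^{-1/2}\int_{t_k}^TF\,dw$ are standard normal, and w.h.p. both controls have energy $O(N)$. Hence, w.h.p.,
$$|W_k^{-1/2}(z(T)-z_k)|\le C\sqrt N\quad\text{whenever }t_k<T. \tag{22}$$

Suppose that an early stage has $q_{k,i}>N^4$, and let $l$ be row $i$ of $U_k$. Then $|l|\le1/(rN^2)$ and $lW_{k+1}l'<N^{-4}$. Capture and (22) imply $|lz_{k+1}|\le CN^{-3/2}$. Given $\mathcal F_k$ and $\zeta_k$, the variable $lz_{k+1}$ is normal with variance at least $1/2$. So this inequality has conditional probability $O(N^{-3/2})$, and a union bound over $k$ and $i$ gives $O(N^{-1/2})$.

From now on, we work on the intersection $\mathcal A$ of $\mathcal C$ with all the high-probability events above. On $\mathcal A$, every early stage is regular, so stage $K$ is not early. Also $W_k\succeq r^2I$ for $k\le K$. Capture and (22) then give $\Lambda_k\le CN$ for $k\le K$.

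**Step 5: The energy needed for capture.** Both runs are completed before stage $K$. If the first were not, (15), (17) and (19) would give $\mathsf G\le G^{(1)}+O(\sqrt N\,\mathsf L^4)$, contrary to (16). If the second were not, (15) and (21) would give
$$G^\circ+N^{2/5}\le\sum\nolimits_2\bar\phi\le G^\circ+CN^{3/8}\mathsf L^2,$$
which is false for large $N$.

We may therefore apply (18) to both runs. The first has $S=\gamma\rho_1$, so
$$E_p\ge\gamma^2\rho_1^2+2\gamma\rho_1\sum\nolimits_1\mathbf n\cdot\xi+\big(\rho_2+\sqrt{G^{(2)}}\big)^2-o(\sqrt N). \tag{23}$$

Put $R=\min(R^G,N^{3/5})$, and define
$$E^-=N^{3/4}+M^E-N^{2/5},\qquad G^-=\mathsf G-G^{(1)}+M^G+R-2N^{2/5}.$$
Both $E^-$ and $G^-/(\gamma-1)^2$ equal $N^{3/4}+O(N^{3/5})$. Hence (20) gives $\rho_2^2\ge E^-$ and $G^{(2)}\ge G^-$. Moreover,
$$\big(\sqrt{E^-}+\sqrt{G^-}\big)^2=\gamma E^-+cG^--\frac{\big(\sqrt{G^-}-(\gamma-1)\sqrt{E^-}\big)^2}{\gamma-1}=\gamma E^-+cG^--O(N^{9/20}).$$

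Insert this in (23), and use $\gamma^2\rho_1^2=\gamma\rho_1^2+cG^{(1)}$ and (16). The terms in $\sum_1\mathbf n\cdot\eta$ cancel. We are left with
$$M+cR\le d\mu\delta\sqrt N+o(\sqrt N), \tag{24}$$
where
$$M=2\gamma\rho_1\sum\nolimits_1\mathbf n\cdot g+\sum\nolimits_1\big[c(\hat D\xi^2-\hat\phi)-\gamma(\eta^2-\psi)\big].$$

**Step 6: A successful pursuer cannot alter the variance.** Since $M=O(\sqrt N\,\mathsf L^4)$, inequality (24) forces $R^G<N^{3/5}$. By (17) and the Cauchy–Schwarz inequality,
$$\sum\nolimits_1|v_{k,i}-\bar v|=O(N^{4/5}). \tag{25}$$

By (16) and (23), $\rho_2+\sqrt{G^{(2)}}\le(\gamma+o(1))N^{3/8}$, while $\rho_2\ge(1-o(1))N^{3/8}$. So $G^{(2)}$ is below its upper cap, and $G^\circ=G^{(2)}=O(N^{3/4})$. Thus $\sum_1\bar\phi=\mathsf G-O(N^{3/4})$. Together with (25), this shows that the first run has $N-O(N^{4/5})$ stages.

The conditional variance of $c\hat D_{k,i}\xi_{k,i}^2-\gamma\eta_{k,i}^2$ is
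$$2c^2\hat D_{k,i}^2(1+2\psi)+2(c\hat D_{k,i}-\gamma)^2\psi^2 .$$
As a function of $v_{k,i}$, this has Lipschitz constant $O(\mathsf L^4)$. At $\bar v$ it equals $2c^2(\kappa-1)^2+4\gamma^2\alpha$, because $c(\kappa-1)=\gamma$ whenever $\alpha>0$. The linear part of $M$ contributes
$$4\gamma^2\rho_1^2\sum\nolimits_1|\mathbf n_k|^2=4\gamma^2dN(J-\alpha)+o(N).$$
Hence $\langle M\rangle=dN\Sigma^2+o(N)$ on $\mathcal A$.

Apply Lemma 3(2) to $-M$, with zero in the role of $R$. By (24),
$$\mathbb P(\mathcal C)\le\mathbb P(\mathcal A)+o(1)\le\Phi(\sqrt d\,\mu\delta/\Sigma)+o(1)=V(\delta)+o(1).\qquad∎$$

### F. Proofs of the Corollaries

*Corollary 1.* The new event contains (4). Since $HB=0$, the path $Hx$ has derivative $HAx$, which is $O(\sqrt N)$ on $[0,T]$ w.h.p. Capture can occur only when $T-t\le r/V_c$, so w.h.p. it implies $|Hx(T)|\le rN$. Replacing $r$ by $rN$ changes the main term of (5) by $O(\mathsf L/\sqrt N)$. ∎

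*Corollary 2.* We have
$$(1+J)\big(1+(\sqrt P-\sqrt J)^2\big)-P=(\sqrt{PJ}-1-J)^2>0 .$$
This is the first claim, and $\overline V\to0$ follows from (5).

Against a given nonrandomized strategy, the pursuer can compute $u_e$ from the shared observations. He plays $u_p=u_e+\tilde u$ with $\|\tilde u\|\le\sqrt{E_p}-\sqrt{E_e}$. The state then moves as if the evader used no control. Choose $\tilde u$ by Theorem 2 with parameters $((\sqrt P-\sqrt J)^2,\tilde J)$, where $\tilde J>0$ is so small that the corresponding $\kappa$ exceeds $\tilde\kappa$. ∎

*Corollary 3.* Let $h(\beta)=\beta\log\kappa(e_p/\beta,e_e/\beta)$, which is continuous. In the flight regime,
$$h(\beta)=\beta\log\big(1+(\sqrt{e_p}-\sqrt{e_e})^2/\beta\big),$$
which is strictly increasing. In the feint regime, with $J=e_e/\beta$, its derivative is
$$\log\kappa-\frac1{1+J}>\log\Big(1+\frac1J\Big)-\frac1{1+J}>0 .$$
So $h$ increases strictly from $0$ to $(\sqrt{e_p}-\sqrt{e_e})^2$. This proves the assertion about $\beta^*$.

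Let $N=\lfloor\beta\ell\rfloor$ with $\beta\ne\beta^*$. The values are monotone in the budgets, so we may absorb the rounding into an arbitrarily small fixed change of $P$ and $J$ and apply Theorem 2.

If $\beta>\beta^*$, the pursuer captures with probability $1-o(1)$ using $N$ observations. He therefore secures $1-\varpi\beta-o(1)$. He also secures $0$ by never observing.

If $\beta<\beta^*$, take an asymptotically optimal evader strategy for $N_p=N$ and $N_e=0$. Extend it by zero control after any further observation. Every pursuer strategy agrees, on $\{n_p\le N\}$, with its truncation to $N$ observations. Hence $\mathbb P(\mathcal C\cap\{n_p\le N\})\to0$ uniformly, and the payoff is at most $\max(1-\varpi\beta,0)+o(1)$. Letting $\beta\to\beta^*$ completes the proof. ∎

## References

[1] R. Isaacs, *Differential Games*. Wiley, 1965.

[2] Y. C. Ho, A. E. Bryson, and S. Baron, "Differential games and optimal pursuit-evasion strategies," *IEEE Trans. Autom. Control*, vol. 10, 1965.

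[3] D. Maity and J. S. Baras, "Optimal strategies for stochastic linear quadratic differential games with costly information," in *Proc. IEEE Conf. Decision and Control*, 2016.

[4] Y. Huang and Q. Zhu, "A pursuit-evasion differential game with strategic information acquisition," arXiv:2102.05469, 2021.

[5] Y. Huang, J. Chen, and Q. Zhu, "Assets defending differential games with partial information and selected observations," arXiv:2103.13230, 2021.

[6] D. Maity, "Efficient communication for pursuit-evasion games with asymmetric information," arXiv:2307.01305, 2023.

[7] S. Aggarwal, T. Başar, and D. Maity, "Best response strategies for asymmetric sensing in linear-quadratic differential games," arXiv:2406.05632, 2024.

[8] S. A. Aleem, C. Nowzari, and G. J. Pappas, "Self-triggered pursuit of a single evader with uncertain information," arXiv:1512.06184, 2015.

[9] D. Maity, "Optimal intermittent sensing for pursuit-evasion games," arXiv:2303.15598, 2023.

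[10] "Strategic communication under threat: Learning information trade-offs in pursuit-evasion games," arXiv:2510.07813, 2025.

[11] A. Patil, Y. Zhou, D. Fridovich-Keil, and T. Tanaka, "Risk-minimizing two-player zero-sum stochastic differential game via path integral control," arXiv:2308.11546, 2023.

[12] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed. Birkhäuser, 1995.

[13] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, I: No bandwidth constraint," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

[14] N. Elia, "When Bode meets Shannon: Control-oriented feedback communication schemes," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[15] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[16] S. L. Fong and V. Y. F. Tan, "Asymptotic expansions for Gaussian channels with feedback under a peak power constraint," arXiv:1410.2390, 2014.

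[17] T. Başar, "The Gaussian test channel with an intelligent jammer," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[18] M. Médard, "Capacity of correlated jamming channels," in *Proc. Allerton Conf.*, 1997.

[19] R. Eldan, "A two-sided estimate for the Gaussian noise stability deficit," *Invent. Math.*, vol. 201, 2015.

[20] R. van Handel, "The Borell–Ehrhard game," arXiv:1605.00285, 2016.

[21] M. Kulldorff, "Optimal control of favorable games with a time limit," *SIAM J. Control Optim.*, vol. 31, 1993.
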